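# Order-optimal Length, Privacy and Accuracy for Reach Estimation Across Any Fixed Number of Publishers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vector of Counts of Peng et al. (2020) estimates the overlap of two audiences from differentially private summaries. In its variance, the cost of a short summary and the cost of privacy are added together. This paper asks what replaces that formula for more publishers, and whether any other method can do better.

We answer both questions up to constant factors, for every fixed number $k\ge2$ of publishers and every $0<\epsilon\le2$. Suppose that the publishers share a random seed and publish, in expectation, $B$ bits that are $\epsilon$-differentially private. In a universe of $U$ users, the smallest worst-case mean squared error for the union or intersection reach has order
$$\min\left\{U^2,\ \epsilon^{-2(k-2)}\left(\frac{U^2}{B}+\frac{U}{\epsilon^2}\right)\right\}.$$
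An exactly unbiased estimator attains the nontrivial part of this bound without interaction. The lower bound covers biased estimators and any number of rounds of public interaction. Thus, from three publishers on, privacy multiplies the required length by a factor of order $\epsilon^{-2(k-2)}$, however large the audiences are. The same rate holds for frequency histograms with a fixed maximum frequency.

## 1 Introduction

An advertiser who runs a campaign on several publishers wants to count each exposed user once. In a local solution to this problem, everything a publisher releases is already differentially private (DP). Such a solution is judged by its accuracy, its privacy parameter and the length of the releases.

Peng et al. (2020) proposed the Vector of Counts (VoC), which hashes users into $m$ buckets and adds Laplace noise to each count. Their main result, Theorem 1, treats two sets $S_1,S_2$. Up to factors $1+O(1/m)$, the centered dot product of the two VoCs has mean $|S_1\cap S_2|$ and variance
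$$\frac{|S_1||S_2|+|S_1\cap S_2|^2}{m}+\frac{2(|S_1|+|S_2|)}{\epsilon^2}+\frac{4m}{\epsilon^4}.\tag{1}$$
For three disjoint sets, their variance contains the term $|S_1||S_2||S_3|/m^2$, so the relative error at a fixed length grows with the audiences. For more publishers they recommend a sequential method that can be biased. They prove no lower bound.

This paper extends their theorem to every $k$ and shows that the extension is order-optimal for fixed $k$ and a common bound on the audience sizes. Each publisher after the second multiplies *both* leading terms of (1) by $\epsilon^{-2}$. The main finding is that this factor is unavoidable in the length term. One might expect privacy to become free as the audiences grow, and for two publishers it does. For three or more it does not, even if the publishers interact in public. This also contrasts with locally private mean and frequency estimation, where only the stricter of the two constraints matters (Chen et al. 2020).

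Several other private summaries are known. Pagh and Stausholm (2021) and Stausholm (2021) estimate distances between two inputs. The closest method for many sets is Sketch-Flip-Merge (Hehir et al. 2023). By their Remark 4.9, merging $k$ sketches leaves randomized-response bits with parameter about $\epsilon^k$ when $\epsilon$ is small. This corresponds to a variance factor $\epsilon^{-2k}$, against our $\epsilon^{-2(k-2)}$. Ghazi et al. (2022) obtain better accuracy through secure computation, which is outside our model.

Among lower bounds, McGregor et al. (2010) show that two private parties must incur error about $\sqrt U$. Without privacy, the two-party length term is known from the gap-Hamming and correlation problems (Chakrabarti and Regev 2012, Hadar et al. 2019). Auddy et al. (2026) study interaction between two private servers in regression. Amorino and Gloter (2023) allow many parties, but each record is privatized separately. Desfontaines et al. (2019) treat sketches that merge without loss. To our knowledge, no earlier work determines the joint cost of length and privacy for $k\ge3$.

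Section 2 sets up the problem. Sections 3 and 4 give the summary and the estimator, and Section 5 shows that they are order-optimal. Section 6 finds the exact limiting error of summaries that are too short. Section 7 treats frequency, and Section 8 concludes. Appendix A states the tools for the lower bound, and Appendix B contains the proofs.

## 2 Problem description

Throughout, $k\ge2$ and $0<\epsilon\le2$. This range includes the value $\ln3$ used by Peng et al. The letters $c,C$ denote positive absolute constants.

### 2.1 Datasets and outputs

Publisher $j$ holds a subset $S_j$ of a universe of $U$ users. The pattern $z_u\in\{0,1\}^k$ records which publishers reached user $u$. For $T\subseteq\{1,\dots,k\}$, write $n_T=|\bigcap_{j\in T}S_j|$, with $n_\varnothing=U$.

**Definition 1** (Reach statistic)**.** *A function $f:\{0,1\}^k\to\mathbb R$ with multilinear expansion $f(z)=\sum_Tc_T\prod_{j\in T}z_j$ defines the statistic*
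$$f(S)=\sum_uf(z_u)=\sum_Tc_T\,n_T.\tag{2}$$
*Its degree is the largest $|T|$ with $c_T\neq0$.*

The union reach and the $k$-way intersection reach both have degree $k$, with top coefficient $\pm1$.

### 2.2 Privacy and length

**Definition 2** (Protocol)**.** *A public seed $R$ is drawn independently of the data. The publishers then write bits on a public board, one at a time. The seed and the earlier bits determine whether the protocol stops and who writes next. A bit may also depend on its writer's set and private coins. The bits form the transcript $\Pi$.*

*The protocol is $\epsilon$-DP if, for every value of $R$, adding or removing one user in one set changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. Its length is the expected number of bits, maximized over inputs.*

We allow infinite transcripts, so real-valued releases such as VoC are included, with length $\infty$. A protocol is *non-interactive* if no publisher uses what the others have written.

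### 2.3 Accuracy

For $1\le B\le\infty$, let
$$\mathcal R_f=\inf\ \max_{S_1,\dots,S_k}\mathrm E\big(\hat f-f(S)\big)^2.$$
The infimum runs over all $\epsilon$-DP protocols of length at most $B$ and all estimators $\hat f(R,\Pi)$.

## 3 Summarizing algorithm: Vector of Phases

We change VoC in three ways. Users are sampled, so that the bucket load is set by the noise level and does not grow with the audience. Each sampled user contributes a root of unity in place of the number one. Finally, each noisy counter is rounded to a few bits.

Each device is known. Random roots of unity were used for frequency moments by Ganguly (2004), extending the random signs of Alon et al. (1999). The noise is the planar Laplace noise of Andrés et al. (2013). Unbiased rounding with a variable-length code appears in Alistarh et al. (2017).

**Algorithm 1: Summarize $S_j$ as a Vector of Phases**

**Parameters:** An integer $m\ge1$ and public size bounds $N_1\ge N_2\ge\epsilon^{-2}$. Put
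$$A=k^2e^{k\epsilon},\qquad p=\frac1{A\epsilon^2N_2},\qquad m'=\min\left\{m,\left\lfloor\frac1{kp}\right\rfloor\right\}.$$
Put $\gamma_1=\epsilon^{-1}\sqrt{N_1/N_2}$, and $\gamma_j=\epsilon^{-1}$ for $j\ge2$.

**Seed:** There are buckets $(t,i)$ for $2\le t\le k$ and $1\le i\le m'$. Independently for each user, choose at most one bucket, each with probability $p$. A user $u$ in bucket $(t,i)$ receives an independent uniform $t$-th root of unity $\omega_u$.

**For** each bucket $(t,i)$, publisher $j$ does the following.

1. Compute the sum $X_{j,t,i}$ of $\omega_u$ over the users of $S_j$ in the bucket.
2. Add independent complex noise with density proportional to $e^{-\epsilon|\xi|}$.
3. Round the real and imaginary parts to adjacent multiples of $\gamma_j$, at random and without bias. Call the result $Y_{j,t,i}$.
4. Release the two integer coordinates of $Y_{j,t,i}/\gamma_j$. An integer $y$ is written with a sign and a unary code, in $|y|+2$ bits.

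**Proposition 1.** *Algorithm 1 is $\epsilon$-DP. If $|S_1|\le N_1$ and $|S_j|\le N_2$ for $j\ge2$, each summary has expected length at most $8(k-1)m$ bits.*

## 4 Reach estimation for any number of publishers

Every intersection is estimated by a single dot product. For $|T|=t\ge2$, define
$$\hat n_T=\frac1{m'p}\,\mathrm{Re}\sum_{i=1}^{m'}\prod_{j\in T}Y_{j,t,i}.\tag{3}$$

**Theorem 1** (Accuracy of the $t$-way estimator)**.** *For all sets and every $T$ with $|T|=t\ge2$, we have $\mathrm E(\hat n_T)=n_T$. If $|S_1|\le N_1$ and $|S_j|\le N_2$ for $j\ge2$, then*
$$\mathrm{Var}(\hat n_T)\le5\cdot7^tA^2\,\epsilon^{-2(t-2)}\left(\frac{N_1N_2}{m}+\frac{N_1}{\epsilon^2}\right).\tag{4}$$
*The mean and variance are over the seed, the noise and the rounding.*

The factor $5\cdot7^tA^2$ is at most $C^k$. For $k=2$ and tight size bounds, (4) recovers (1) up to a constant, with a constant expected number of bits per counter. For $t\ge3$, the length term stays quadratic in the audience sizes.

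The bound does not involve the size of the universe. One release serves every subset of the publishers. Adding a noisy copy of each $|S_j|$ gives an unbiased estimator of every statistic (2).

## 5 The optimal length

For $d\ge2$, put
$$V_d=\epsilon^{-2(d-2)}\left(\frac{U^2}{B}+\frac U{\epsilon^2}\right).$$

**Theorem 2** (Optimality among all protocols)**.** *Let $k\ge2$, $0<\epsilon\le2$, $U\ge1$ and $1\le B\le\infty$.*

*(a) For the union reach and for the $k$-way intersection reach,*
$$c\,\min\{4^{-k}U^2,\ k^{-3}V_k\}\ \le\ \mathcal R_f\ \le\ \min\{U^2,\ C^kV_k\}.$$

*(b) If $f$ has degree $d\ge2$, then $\mathcal R_f$ has order $\min\{U^2,V_d\}$, with constants depending only on $k$ and $f$.*

*If $B\ge8k^2$ and $U\ge4/\epsilon^2$, the upper bounds in terms of $V_k$ and $V_d$ are attained by a non-interactive protocol with an unbiased estimator.*

Solving part (a) for $B$ and $U$ gives the following.

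**Corollary 1.** *For each $k$ there are $\alpha_k,c_k,C_k>0$ with this property. For $0<\alpha\le\alpha_k$ and $0<\epsilon\le2$, estimating the union reach with worst-case root mean squared error $\alpha U$ requires*
$$B\ge c_k\,\alpha^{-2}\epsilon^{-2(k-2)}\qquad\text{and}\qquad U\ge c_k\,\alpha^{-2}\epsilon^{-2(k-1)}.$$
*The same two conditions, with $C_k$ in place of $c_k$, are sufficient.*

Without privacy, $O(k/\alpha^2)$ bits suffice, because the publishers can announce which members of a public random sample they reached. Privacy therefore raises the length by a factor of order $\epsilon^{-2}$ for three publishers and $\epsilon^{-4}$ for four. Neither a larger universe nor public interaction removes this factor.

## 6 Some properties of short summaries

Below the length in Corollary 1, only intersections of low order can be seen. In the high-privacy limit, we can find the resulting error with its exact constant. Let
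$$E_d(f)=\min_{\deg g\le d}\ \max_{z\in\{0,1\}^k}|f(z)-g(z)|.$$
Approximation errors of this kind underlie the approximate inclusion-exclusion of Linial and Nisan (1990).

**Theorem 3** (Exact limiting error)**.** *Fix $k$, $f$ and $d\ge2$. Let $\epsilon\to0$, and let $U$ and $B$ vary so that $b=\min\{B,\epsilon^2U\}$ satisfies*
$$b\,\epsilon^{2(d-2)}\to\infty\qquad\text{and}\qquad b\,\epsilon^{2(d-1)}\to0.$$
*Then $\sqrt{\mathcal R_f}/U\to E_d(f)$.*

The error thus falls in steps. Each further factor $\epsilon^{-2}$ in $b$ reveals one more order of intersections.

For the union of three sets, $E_2(f)=1/8$, the absolute value of its top Fourier coefficient. So the optimal error is $(1/8+o(1))U$ throughout the range $1\ll b\ll\epsilon^{-2}$. In that range no protocol asymptotically beats the best formula based on sizes and pairwise overlaps, which is the information used by the sequential method of Peng et al.

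## 7 Frequency estimation

Now let each publisher hold a frequency for each user, and let privacy protect any change in one such frequency. The target is the histogram $(r_1,\dots,r_{q-1},r_{q+})$ of total frequencies across publishers, where $r_{q+}$ counts totals of at least $q$.

**Corollary 2.** *Fix $k\ge2$ and $q\ge1$, and let $0<\epsilon\le2$. Each entry of the histogram has minimax mean squared error of order $\min\{U^2,V_k\}$, with constants depending only on $k$ and $q$. One non-interactive protocol attains this order for all entries.*

## 8 Concluding remarks

Formula (1) is the case $k=2$ of a rate that holds for every fixed number of publishers. It is the only case in which the costs of length and privacy simply add.

The results have some limits. Our upper and lower bounds differ by a factor exponential in $k$. The constants in (4) are not tuned, and for two publishers the original VoC has better ones. Algorithm 1 needs public size bounds, and we prove optimality only when these bounds are equal. The lower bound assumes pure DP and a public transcript, so it does not cover approximate DP, private channels or computational privacy.

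## Appendix A: Results on what a transcript reveals

Encode membership by signs, so that $x_{ju}=1$ if $u\in S_j$ and $x_{ju}=-1$ otherwise. For a pattern $y\in\{\pm1\}^k$, write $\chi_T(y)=\prod_{j\in T}y_j$. Fix an $\epsilon$-DP protocol of length at most $B$, and put
$$\tau=\tanh(\epsilon/2),\qquad\delta=\epsilon^2/4\ge\tau^2,\qquad K=\min\{B,k\epsilon^2U\}.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\circ$ for the entrywise product.

### Posterior distributions

Call a distribution $\mu$ on $\{\pm1\}^n$ *smooth* if $\mu(x)\le e^\epsilon\mu(x')$ whenever $x$ and $x'$ differ in one coordinate. The conditional mean of a coordinate, given any set of other coordinates, then lies in $[-\tau,\tau]$. Let $D(\mu)$ be the relative entropy of $\mu$ from the uniform distribution, in nats.

In the *uniform experiment*, the patterns of all but $n\le U$ users are fixed. On the remaining users, the publishers receive independent uniform vectors $x_1,\dots,x_k\in\{\pm1\}^n$. The following facts are standard; see McGregor et al. (2010) for two parties.

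**Proposition 2.** *In the uniform experiment, condition on $R$ and the first $\ell\le\infty$ bits. Then $x_1,\dots,x_k$ are independent, with smooth laws $\mu_1,\dots,\mu_k$. A bit written by publisher $j$ changes only $\mu_j$. Moreover, $\mathrm E\sum_jD(\mu_j)\le K$.*

We split each posterior second-moment matrix into two parts.

**Proposition 3.** *Let $\mu$ be smooth, $a=\mathrm E_\mu x$ and $M=\mathrm E_\mu xx^\top$. Define*
$$P=(M-I)^2(M+I)^{-1},\qquad F=2(M-I)(M+I)^{-1}.$$

1. *$M-I=P+F$, $P\succeq0$, $\|F\|\le2$ and $F^2\preceq4P$.*
2. *$P_{uu}\le\delta$ for all $u$.*
3. *$\mathrm{tr}\,P\le64D(\mu)$ and $|a|^2\le2D(\mu)$.*
4. *$a=a'+a''$, where $a'a'^\top\preceq P$, $|a'|\le|a|$ and $|a''|^2\le3$.*

So privacy bounds the entries of $P$, while length bounds its expected trace. These two bounds are multiplied in the next result.

### The main inequality

**Proposition 4.** *In the uniform experiment, let $|T|=d\ge2$ and*
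$$Z_T=\mathrm E\Big[\sum_{u=1}^n\prod_{j\in T}x_{ju}\ \Big|\ R,\Pi\Big].$$
*Then $\mathrm E Z_T^2\le400\,d^2\,\delta^{d-2}K$.*

For two non-private parties, Vidick (2012) used the spectra of second-moment matrices, and Girish et al. (2023) followed posterior means as martingales along a protocol. Our proof builds on these viewpoints. Its new element is the truncated potential (6), whose drift is controlled by operator convexity.

### Indistinguishable audiences

**Proposition 5.** *Let $0<\eta<1$. Let $\pi_0,\pi_1$ be distributions on $\{\pm1\}^k$ that give every pattern probability at least $\eta2^{-k}$. Put $g_T=\mathrm E_{\pi_1}\chi_T-\mathrm E_{\pi_0}\chi_T$, and assume $g_T=0$ for $|T|=1$. Draw the users' patterns independently, either all from $\pi_0$ or all from $\pi_1$. The two resulting laws of $(R,\Pi)$ have total variation distance*
$$\mathrm{TV}\le\frac{20\sqrt K}{\eta}\sum_{|T|\ge2}|T|\,|g_T|\,(\epsilon/2)^{|T|-2}.$$

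The reduction to independent inputs resembles the correlation shift of Hadar et al. (2019).

## Appendix B: Proofs

*Proof of Proposition 1.* Since $p\le k^{-2}$, we have $m'\ge1$. Also $(k-1)m'p\le1$, so the seed is well defined. One user changes at most one counter, by a number of modulus one. The noise density then changes by a factor of at most $e^\epsilon$, and rounding is post-processing.

The noise has second moment $6/\epsilon^2\le6\gamma_j^2$, and rounding adds at most $\gamma_j^2/2$. Hence, given the seed, the variables $Y_{j,t,i}$ are independent and satisfy
$$\mathrm E(Y_{j,t,i}\mid R)=X_{j,t,i},\qquad\mathrm E(|Y_{j,t,i}|^2\mid R)\le|X_{j,t,i}|^2+7\gamma_j^2.\tag{5}$$
Under the size bounds, $\mathrm E|X_{j,t,i}|^2=p|S_j|\le\gamma_j^2/A$. Thus $\mathrm E|Y_{j,t,i}/\gamma_j|^2\le8$, and a bucket takes at most $\sqrt2\cdot\sqrt8+4=8$ bits in expectation. □

*Proof of Theorem 1.* Drop the index $t$, and put $G_i=\prod_{j\in T}Y_{j,i}$. Condition on the assignment of users to buckets. For users $u_1,\dots,u_t$ in bucket $i$, the product $\omega_{u_1}\cdots\omega_{u_t}$ equals one if they all coincide, and has mean zero otherwise. So the $G_i$ are conditionally independent, and the conditional mean of $G_i$ is the number of users of $\bigcap_{j\in T}S_j$ in bucket $i$.

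It follows that $\mathrm EG_i=pn_T$, which proves unbiasedness. It also follows that $\mathrm E(G_i\overline{G_{i'}})=p^2n_T(n_T-1)\le(pn_T)^2$ for $i\ne i'$. With $s_j^2=7\gamma_j^2$, (5) now gives
$$\mathrm{Var}(\hat n_T)\le\frac{\mathrm E|G_1|^2}{m'p^2}\le\frac1{m'p^2}\,\mathrm E\prod_{j\in T}\big(|X_{j,1}|^2+s_j^2\big).$$

Fix $j$, and write $X=X_{j,1}$ and $\lambda=\sqrt2\,t/s_j\le k\epsilon$. For $\zeta\in\{\pm1,\pm\sqrt{-1}\}$, the variable $\mathrm{Re}(\zeta\omega_u)$ has mean zero and lies in $[-1,1]$. By independence over users,
$$\mathrm E\,e^{\lambda\mathrm{Re}(\zeta X)}\le\exp\big(p|S_j|\lambda^2e^\lambda/2\big)\le e^{1/7}.$$
We have $1+y^2\le e^y$ for $y\ge0$, and $|X|\le\sqrt2\max_\zeta\mathrm{Re}(\zeta X)$. Therefore
$$\mathrm E(|X|^2+s_j^2)^t\le s_j^{2t}\,\mathrm E\,e^{t|X|/s_j}\le4e^{1/7}s_j^{2t}\le5s_j^{2t}.$$
Hölder's inequality yields
$$\mathrm{Var}(\hat n_T)\le\frac{5\prod_{j\in T}s_j^2}{m'p^2}\le5\cdot7^tA^2\epsilon^{4-2t}\,\frac{N_1N_2}{m'}.$$
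Finally, $1/m'\le1/m+2kp$ and $2kpN_2\le\epsilon^{-2}$. This proves (4). □

*Proof of Proposition 2.* Given $R$ and the inputs, the probability of a finite prefix factors as $\prod_jq_j(x_j)$. Here $q_j(x_j)$ is the probability that publisher $j$ writes its own bits of the prefix when shown the preceding ones. So the posterior is a product with $\mu_j\propto q_j$, and a new bit changes only its writer's factor.

The prefix is itself $\epsilon$-DP. If it has positive probability, all factors are therefore positive and each $\mu_j$ is smooth.

The quantity $\mathrm E\sum_jD(\mu_j)$ is the mutual information between the inputs and the prefix, given $R$. When $B<\infty$, it is at most $H(\Pi\mid R)\le B$, because the complete transcripts form a prefix-free set for each $R$.

A sign with mean $y$ has relative entropy at most $y^2$ from a uniform sign. The chain rule thus gives $D(\mu_j)\le n\tau^2\le\epsilon^2U$. The case $\ell=\infty$ follows by martingale convergence, since the input space is finite. □

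*Proof of Proposition 3.* Part 1 is checked on each eigenvalue of $M\succeq0$.

For part 2, fix $u$ and a vector $w$. Put $L=\sum_{v\ne u}w_vx_v$ and $y=\mathrm E_\mu(x_uL)=w^\top(M-I)e_u$. Conditioning on the other coordinates gives $y^2\le\tau^2\mathrm E_\mu L^2$. Hence
$$w^\top(M+I)w\ge\mathrm E_\mu L^2+2w_uy+2w_u^2\ge(\tau^{-2}-\tfrac12)\,y^2\ge y^2/\delta.$$
The last step is the inequality $\coth^2s\ge s^{-2}+\frac12$ at $s=\epsilon/2$. This is equivalent to $(1-s^2/2)\sinh^2s\le s^2$, which follows from $\sinh s\le se^{s^2/6}$. Now take $w=(M+I)^{-1}(M-I)e_u$. Both $y$ and $w^\top(M+I)w$ equal $P_{uu}$, so $P_{uu}\le\delta$.

For part 3 we use the entropy inequality $\mathrm E_\mu\phi\le D(\mu)+\ln\mathrm E_{\rm unif}e^\phi$. Taking $\phi(x)=a^\top x$ gives $|a|^2\le D(\mu)+|a|^2/2$, which is the second claim.

Next let $W$ be $F/2$ with its diagonal set to zero. Part 1 gives $\|W\|\le2$ and $\|W\|_{\rm HS}^2\le\mathrm{tr}\,P$. Since $M-I$ has zero diagonal,
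$$\mathrm E_\mu x^\top Wx=\tfrac12\mathrm{tr}\,F(M-I)=\mathrm{tr}\,P.$$
The decoupling inequality (Vershynin 2018, Theorem 6.1.1) states that $\mathrm E\,\psi(x^\top Wx)\le\mathrm E\,\psi(4x^\top Wx')$. It holds when $\psi$ is convex, $W$ has zero diagonal, $x$ has independent mean-zero coordinates, and $x'$ is an independent copy of $x$.

Apply it to uniform signs. Then replace $x$ and $x'$ in turn by standard Gaussian vectors $\xi,\xi'$, using $\cosh s\le e^{s^2/2}$. If $\lambda_i$ are the eigenvalues of $W$, we get
$$\mathrm E_{\rm unif}\,e^{x^\top Wx/32}\le\mathrm E\,e^{\xi^\top W\xi'/8}=\prod_i(1-\lambda_i^2/64)^{-1/2}\le e^{\|W\|_{\rm HS}^2/64}.$$
Thus $\mathrm{tr}\,P/32\le D(\mu)+\mathrm{tr}\,P/64$, which is the first claim.

For part 4, note that $P=M-3I+4(M+I)^{-1}$, so $aa^\top\preceq M\preceq P+3I$. Put $w=(P+3I)^{-1}a$. Then $(a^\top w)^2\le w^\top(P+3I)w=a^\top w$, and hence $w^\top Pw+3|w|^2\le1$.

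Take $a'=Pw$ and $a''=3w$. Then $|a''|^2\le3$, and Cauchy–Schwarz gives $a'a'^\top\preceq(w^\top Pw)P\preceq P$. Finally, $|a'|\le|a|$ because $P(P+3I)^{-1}$ is a contraction. □

*Proof of Proposition 4.* By bounded martingale convergence, it is enough to condition on a finite number of bits. Let $a_j,M_j,P_j,F_j$ be the objects of Proposition 3 for the current posterior $\mu_j$. Put $Q=\sum_{j\in T}\mathrm{tr}\,P_j$, so that $\mathrm EQ\le64K$.

*Step 1: two norm bounds.* The Schur product theorem says that entrywise products of positive semidefinite matrices are positive semidefinite. Apply it to $P_j$ and $\|H\|I\pm H$. For every symmetric $H$, this gives
$$\|P_j\circ H\|\le\delta\|H\|.$$
Each row of $F_j$ has squared norm $(F_j^2)_{uu}\le4\delta$. By Cauchy–Schwarz, the absolute row sums of the symmetric matrix $F_i\circ F_j$ are at most $4\delta$. Hence
$$\|F_i\circ F_j\|\le4\delta.$$

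*Step 2: the potential.* For nonempty $J\subseteq T$, expand the entrywise product of the matrices $P_j+F_j$, $j\in J$. Let $H_s(J)$ be the sum of the terms with exactly $s$ factors of type $F$. Define
$$\Psi=\mathbf 1^\top\big(H_0(T)+H_1(T)+H_2(T)\big)\mathbf 1.\tag{6}$$
Before any bit is written, $\Psi=Q=0$.

Condition on the seed and the current prefix. If the protocol has stopped, or the next writer is outside $T$, then $\Psi$ and $Q$ do not change. Otherwise let $j\in T$ be the writer, and put $J=T\setminus\{j\}$. We have $H_s(T)=P_j\circ H_s(J)+F_j\circ H_{s-1}(J)$, with $H_{-1}=0$. Therefore
$$\Psi=\mathrm{tr}\big[(M_j-I)(H_0(J)+H_1(J))\big]+\mathrm{tr}\big[P_jH_2(J)\big].$$
The next bit leaves each $H_s(J)$ unchanged. Since $M_j$ is a martingale, the first trace has expected change zero.

Let $\Delta$ be the expected change of $P_j=M_j-3I+4(M_j+I)^{-1}$. Matrix inversion is operator convex on positive definite matrices, so $\Delta\succeq0$. The expected change of $\Psi$ is therefore at most $\|H_2(J)\|\,\mathrm{tr}\,\Delta$, and $\mathrm{tr}\,\Delta$ is the expected change of $Q$.

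If $d=2$, then $H_2(J)=0$. Otherwise it has $\binom{d-1}2$ terms, each of norm at most $4\delta\cdot\delta^{d-3}$ by Step 1. Summing over the bits gives
$$\mathrm E\Psi\le2(d-1)(d-2)\,\delta^{d-2}\,\mathrm EQ.$$

*Step 3: removing the terms that contain $F$.* Each of the $d$ terms of $\mathbf 1^\top H_1(T)\mathbf 1$ has the form $\mathrm{tr}(F_jH)$, with $H\succeq0$ and $\mathrm{tr}\,H\le\delta^{d-2}Q$. Its absolute value is at most $2\delta^{d-2}Q$.

All entries of each $P_j$ are at most $\delta$ in absolute value. So each of the $\binom d2$ terms of $\mathbf 1^\top H_2(T)\mathbf 1$ has absolute value at most
$$\delta^{d-2}\|F_i\|_{\rm HS}\|F_j\|_{\rm HS}\le4\delta^{d-2}\sqrt{\mathrm{tr}\,P_i\cdot\mathrm{tr}\,P_j}\le2\delta^{d-2}Q.$$
Together with Step 2, this gives
$$\mathrm E\,\mathbf 1^\top H_0(T)\mathbf 1\le3d^2\delta^{d-2}\,\mathrm EQ\le192\,d^2\delta^{d-2}K.\tag{7}$$

*Step 4: passing to the means.* By Proposition 2, $Z_T=\sum_u\prod_{j\in T}a_{ju}$. Put $Z'=\sum_u\prod_{j\in T}a'_{ju}$. Since $a_j'a_j'^\top\preceq P_j$, the Schur product theorem gives $Z'^2\le\mathbf 1^\top H_0(T)\mathbf 1$.

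Replace $a_j$ by $a_j'$ one index at a time. This writes $Z_T-Z'$ as $d$ sums. Each has one factor $a_j''$ and $d-1$ factors of the form $a_i$ or $a_i'$. The latter vectors have entries bounded by $\sqrt\delta$ and squared norms at most $2D(\mu_i)$. Apply Cauchy–Schwarz to $a_j''$ and one other factor, and bound the remaining $d-2$ factors entrywise. We obtain
$$(Z_T-Z')^2\le6d^2\delta^{d-2}\sum_iD(\mu_i).$$
With (7), this yields $\mathrm EZ_T^2\le2(192+6)\,d^2\delta^{d-2}K$. □

*Proof of Proposition 5.* For $0\le\theta\le1$, let $\pi_\theta=(1-\theta)\pi_0+\theta\pi_1$. It is a mixture in which the uniform distribution has weight $\eta$. Draw the users' patterns $y_u$ from this mixture, and let $\mathcal U$ be the set of users drawn from the uniform component.

Let $\mathcal E$ be an event determined by $(R,\Pi)$, and put $g=2^k(\pi_1-\pi_0)=\sum_Tg_T\chi_T$. Differentiating the product measure replaces one user's law at a time by $\pi_1-\pi_0$. This signed measure has density $g$ with respect to the uniform distribution. Hence
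$$\frac{d}{d\theta}\Pr\nolimits_\theta(\mathcal E)=\frac1\eta\,\mathrm E_\theta\Big[1_{\mathcal E}\sum_{u\in\mathcal U}g(y_u)\Big].$$
Given $\mathcal U$ and the patterns outside it, we are in the uniform experiment. There, for $|T|\ge2$, Proposition 4 gives
$$\Big|\mathrm E\Big[1_{\mathcal E}\sum_{u\in\mathcal U}\chi_T(y_u)\Big]\Big|\le\mathrm E|Z_T|\le20\,|T|\,(\epsilon/2)^{|T|-2}\sqrt K.$$
Multiply by $|g_T|/\eta$, sum over $T$, and integrate over $\theta$. □

*Proof of Theorem 2.* **Upper bound.** The estimate zero has squared error at most $\|f\|_\infty^2U^2$. This suffices if $B<8k^2$ or $U<4/\epsilon^2$, because then $U^2\le C^kV_d$.

Otherwise put $m=\min\{\lfloor B/(8k^2)\rfloor,\lceil\epsilon^2U\rceil\}$. Run Algorithm 1 with privacy parameter $\epsilon/2$ and $N_1=N_2=U$. Each publisher also adds Laplace noise of scale $2/\epsilon$ to $|S_j|$, rounds the result without bias to a multiple of $U/m$, and releases it in the same code.

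This size estimate is unbiased, with variance at most $8/\epsilon^2+U^2/(4m^2)$. Since $2/\epsilon\le U$, it takes at most $2m+3$ bits in expectation. The whole protocol is therefore $\epsilon$-DP and has length at most $8k^2m\le B$.

By Theorem 1 and $\epsilon\le2$, each $n_T$ with $|T|\le d$ has an unbiased estimate with variance at most $C^kV_d$. Substituting in (2) gives an unbiased estimate of $f(S)$ with variance at most $(\sum_T|c_T|)^2C^kV_d$. For the union and the intersection, $\sum_T|c_T|\le2^k$.

**Lower bound.** Fix a protocol and an estimator, with worst-case root mean squared error $\rho$.

*Step 1: a floor of order $\sqrt U$.* This step is a variant of the bound of McGregor et al. (2010). Since $d\ge2$, some mixed second difference of $f$ is nonzero. So we can fix all but two coordinates of the pattern so that, in sign notation, the product of the remaining two has a coefficient $\beta\neq0$. For the union and the intersection, $|\beta|=1/4$.

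Use this restriction for every user, and give the two remaining publishers independent uniform vectors $x,x'$. Given $(R,\Pi)$, these vectors are independent and smooth, by the argument for Proposition 2. Let $\Sigma,\Sigma'$ be their posterior covariance matrices.

Under the posterior, $f(S)$ is the sum of $\beta(x-\mathrm Ex)^\top(x'-\mathrm Ex')$, a function of $x$ and a function of $x'$. These three terms are uncorrelated. By the arithmetic-geometric mean inequality,
$$\mathrm{Var}(f(S)\mid R,\Pi)\ge\beta^2\,\mathrm{tr}(\Sigma\Sigma')\ge\beta^2U(\det\Sigma\,\det\Sigma')^{1/U}.$$
A covariance determinant is the product of the residual variances from regressing each coordinate on the earlier ones. By smoothness, each of these is at least $1-\tau^2\ge0.4$. Hence
$$\rho\ge0.4\,|\beta|\sqrt U.\tag{8}$$

*Step 2: two hypotheses.* Take $\pi_0,\pi_1$ as in Proposition 5, and put $v_i=U\,\mathrm E_{\pi_i}f$. Integrating over the common part of the two laws of $(R,\Pi)$ gives
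$$\mathrm E_0(\hat f-v_0)^2+\mathrm E_1(\hat f-v_1)^2\ge\tfrac12(v_1-v_0)^2(1-\mathrm{TV}).$$
Under $\pi_i$, the statistic $f(S)$ has mean $v_i$ and variance at most $U\|f\|_\infty^2$. By Minkowski's inequality,
$$\rho+\|f\|_\infty\sqrt U\ge\tfrac12|v_1-v_0|\sqrt{1-\mathrm{TV}}.\tag{9}$$

Choose $T$ with $|T|=d$ and $c_T\ne0$. The Fourier coefficient of $f$ at $T$ is $2^{-d}c_T$. Take $\pi_0=2^{-k}(1-\sigma\chi_T)$ and $\pi_1=2^{-k}(1+\sigma\chi_T)$, where
$$\sigma=\min\left\{\frac12,\ \frac1{160\,d\,(\epsilon/2)^{d-2}\sqrt K}\right\}.$$
Proposition 5, with $\eta=1/2$ and $g_T=2\sigma$, gives $\mathrm{TV}\le1/2$. Also $|v_1-v_0|=2U\sigma2^{-d}|c_T|$. Combining (8) and (9),
$$\left(1+\frac{2.5\|f\|_\infty}{|\beta|}\right)\rho\ \ge\ \frac{|c_T|\,U}{\sqrt2}\min\left\{2^{-d-1},\ \frac1{640\,d\,\epsilon^{d-2}\sqrt K}\right\}.$$
Since $U^2/K\ge(U^2/B+U/\epsilon^2)/(2k)$, this proves (b). For (a), we have $d=k$ and $|c_T|=1$, and the factor on the left equals $11$. □

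*Proof of Theorem 3.* The assumptions imply $U\to\infty$ and $V_d=o(U^2)$. Apply the upper-bound construction of Theorem 2 to a best approximation of $f$ of degree at most $d$. This gives $\sqrt{\mathcal R_f}\le UE_d(f)+o(U)$.

For the converse, assume $E_d(f)>0$. By linear programming duality, there is a signed measure $\nu$ on patterns that annihilates all polynomials of degree at most $d$ and satisfies
$$\sum_z|\nu(z)|=1,\qquad\sum_z\nu(z)f(z)=E_d(f).$$
Its positive and negative parts $\nu_+,\nu_-$ each have mass $1/2$. Fix $0<\eta<1$, and put
$$\pi_1=2(1-\eta)\nu_++\eta2^{-k},\qquad\pi_0=2(1-\eta)\nu_-+\eta2^{-k}.$$
Then $g_T=0$ for $|T|\le d$, and $|v_1-v_0|=2(1-\eta)UE_d(f)$.

Since $K\le kb$, Proposition 5 gives $\mathrm{TV}=O(\epsilon^{d-1}\sqrt b)\to0$, uniformly over protocols. By (9), $\liminf\sqrt{\mathcal R_f}/U\ge(1-\eta)E_d(f)$. Now let $\eta\to0$. □

*Proof of Corollary 2.* For the upper bound we use the stratification of Peng et al. Each publisher splits its audience into the frequency layers $1,\dots,q-1,q+$. It summarizes each layer as in the proof of Theorem 2, with parameters $\epsilon/2$ and $B/q$, a common seed and independent noise. A change in one frequency affects at most two layers, so the release is $\epsilon$-DP.

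Each histogram entry is a fixed linear combination of sizes of intersections that use at most one layer from each publisher. The variance bounds in the proof of Theorem 2 therefore apply. If $B$ or $U$ is too small for that construction, the estimate zero suffices, as before.

For the lower bound on $r_s$ with $s<q$, restrict all frequencies to $\{0,s\}$. Then $r_s$ counts the users reached by exactly one publisher. This statistic has top coefficient $(-1)^{k-1}k$, so its degree is $k$. For $r_{q+}$, restrict all frequencies to $\{0,q\}$, which gives the union reach. In both cases Theorem 2(b) applies. □
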